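# Optimal Error Bounds for Agnostic Proper Multiclass Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Some learnable multiclass problems cannot be learned by any proper algorithm. In the realizable case, access to the distribution of the inputs is known to remove this obstacle. We determine what such access achieves in the agnostic case, where the best hypothesis has error $\eta$ and the known approach guarantees $3\eta+\varepsilon$.

We give a two-step proper algorithm with error $2\eta-\eta^2+\varepsilon$ on every learnable class, and we show that this function of $\eta$ is optimal, even in Daniely–Shalev-Shwartz (DS) dimension one. For DS dimension $d$ and Natarajan dimension $d_N$, the algorithm needs
$$\tilde O\left(\frac d\varepsilon+\frac{d_N}{\varepsilon(\varepsilon+\gamma^2)}\right),\qquad \gamma=\max\{0,\tfrac12-\eta\},$$
labels, and both terms are necessary. The dependence on the accuracy thus changes from $1/\varepsilon$ to $1/\varepsilon^2$ at $\eta=1/2$. With $K$ classes, $O(d_N\log K/\varepsilon^2)$ unlabeled examples can replace knowledge of the input distribution.

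## 1. Introduction

Semi-supervised learning asks how far a large supply of unlabeled inputs can stand in for labels. In the distribution-free model, the learner receives labeled examples drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, together with unlabeled examples drawn from the marginal $\mu$. In the idealized limit it is given $\mu$ itself. It competes with a class $\mathcal H$, whose best error we denote by $\eta$. The learner is *proper* if its output belongs to $\mathcal H$. This is required whenever $\mathcal H$ encodes a constraint on the deployed predictor, such as its evaluation time (Urner et al., 2011).

With two classes, empirical risk minimization is proper and nearly optimal. With many classes, Daniely and Shalev-Shwartz (2014) found learnable problems on which every proper supervised learner fails. Asilis et al. (2025) showed that knowledge of $\mu$ repairs this when $\eta=0$: one trains an improper predictor and returns the hypothesis closest to it under $\mu$.

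Their analysis is confined to the realizable case. For $\eta>0$, the triangle inequality bounds the error of the same procedure by $3\eta+\varepsilon$, which is vacuous once $\eta\ge1/3$. To our knowledge, it has remained open whether knowing $\mu$ makes every learnable class properly learnable in the agnostic sense and, if not, what error can be guaranteed.

Our main result answers both questions. The best guarantee valid for all learnable classes is
$$2\eta-\eta^2=1-(1-\eta)^2.$$
In words, a proper learner can reach the *square* of the best accuracy, and in general no more. We also determine, up to logarithmic factors, the worst-case number of labels this takes. It does not depend on the number of classes. When $\eta$ is bounded away from $1/2$ from below, it has the same order as in realizable learning.

Section 2 describes the framework and the algorithm. Section 3 states the upper and lower bounds, and Section 4 compares them with earlier work. The appendices contain the tools we use and the proofs.

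**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $P$, $P_n$ | Expectation under $\mathcal D$, and average over the last labeled sample $S_4$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Inner product and norm of $L_2(\mu)$ |
| $R(h)$, $\eta$ | The risk $P(h(x)\ne y)$, and $\inf_{h\in\mathcal H}R(h)$ |
| $\gamma$ | $(1/2-\eta)_+$, where $z_+=\max\{z,0\}$ |
| $d$, $d_N$, $d_G$ | DS, Natarajan and graph dimensions of $\mathcal H$ |
| $\mathcal F$ | A finite family of improper predictors, called teachers |
| $w_g(x)$ | $P(y=g(x)\mid x)$ |
| $c(h,g)$ | The joint accuracy $P(h(x)=g(x)=y)$ |

## 2. Proper semi-supervised multiclass classification

We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. Points $x_1,\dots,x_k$ are *DS-shattered* if the restriction of $\mathcal H$ to them contains a finite nonempty set of patterns in which every pattern has, for every $i$, a neighbor differing from it exactly at $x_i$. They are *Natarajan-shattered* if the restriction contains a product of $k$ two-element sets. The corresponding dimensions satisfy $d_N\le d$. The graph dimension $d_G$ is the VC dimension of the functions $(x,y)\mapsto\mathbf 1[h(x)\neq y]$.

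A class is learnable exactly when $d<\infty$ (Brukhim et al., 2022), and we assume $1\le d<\infty$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

The algorithm receives $\mu$ and four independent labeled samples $S_1,\dots,S_4$, each of size $n\ge3$. It does not need to know $\eta$.

### 2.1 Finding a small family of teachers

An accurate teacher may be correct on different examples from the best hypothesis $h^*$, and this is one source of the factor 3. The first step therefore builds a small family in which some teacher is correct almost everywhere that $h^*$ is. It follows the three-stage scheme of Cohen et al. (2025), but retains the entire final family.

For a learner $\mathcal A$ that uses $m$ examples, let $\mathrm{Vote}(\mathcal A,S)$ be the set of all plurality votes of $J=\lceil8\log(2n)\rceil$ predictors $\mathcal A(T)$ with $T\in S^m$. Ties are broken by a fixed rule.

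1. Set $\mathcal F_1=\mathrm{Vote}(\mathcal A,S_1)$, where $\mathcal A$ is the learner of Theorem 12(a).

2. Start with empty lists $L_0(x)$ and process the examples $(x_i,y_i)$ of $S_2$ in order. At round $i$, draw $f^{(i)}\in\mathcal F_1$ from the distribution $p_i(f)\propto2^{\sum_{k<i}r_k(f)}$, and set
$$r_i(f)=\mathbf 1[f(x_i)=y_i\notin L_{i-1}(x_i)],\qquad L_i(x)=L_{i-1}(x)\cup\{f^{(i)}(x)\}.$$

3. Set $\mathcal F=\mathrm{Vote}(\mathcal A_L,S_3)$, where $\mathcal A_L$ is the learner of Theorem 12(b) for the lists $L=L_n$.

### 2.2 Learning objective

The second step turns teachers into members of $\mathcal H$. Let $\nu$ be a probability measure and $\mathcal Q$ a set of nonnegative functions. A finite convex combination $\bar q$ of members of $\mathcal Q$ is *$(\lambda,\zeta)$-balanced* if
$$\int q\,(\lambda-\bar q)_+\,d\nu\le\frac{\lambda^2}4+\zeta\qquad\text{for all }q\in\mathcal Q.\tag{1}$$
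Lemma 1 shows that such mixtures exist.

**A correlation test.** Let $\Xi$ be a set of functions from $\mathcal X$ to $[-1,1]$, and let $\delta'\in(0,1)$. The test receives $n$ pairs $(x_i,\sigma_i)$ with $\sigma_i\in\{-1,1\}$. Define
$$\nu=(\mu\otimes\mathrm{Unif}\{-1,1\})^n,\qquad \mathcal L_\xi=\prod_{i=1}^n\bigl(1+\sigma_i\xi(x_i)\bigr).$$
Before seeing the pairs, the test fixes a $(\delta',\delta'^2/4)$-balanced mixture $\bar{\mathcal L}=\sum_k\beta_k\mathcal L_{\xi_k}$ of $\{\mathcal L_\xi:\xi\in\Xi\}$ under $\nu$. It rejects if $\Xi$ is empty or $\bar{\mathcal L}<\delta'/2$. Otherwise it returns $\xi_k$ with probability $\beta_k\mathcal L_{\xi_k}/\bar{\mathcal L}$.

**Candidates.** For a confidence parameter $\delta$, put
$$t=\log\frac{48|\mathcal F|^2n^4}{\delta},\qquad \tau=\frac tn,\qquad\Gamma=\{0,\tfrac1n,\dots,1\}.$$
Let $f_0$ be a teacher with the highest accuracy on $S_4$, and let $r_0\in\Gamma$ be that accuracy.

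A candidate is a tuple $(h,\varphi,v,V)$ with $h\in\mathcal H$. The number $P\varphi+v$ will be an approximate lower bound on the accuracy of $h$, and $V$ will control the error made in estimating it. There are two kinds.

*Plain candidates.* For each $g\in\mathcal F$ and $\lambda\in\{\frac1n,\frac2n,\dots,2\}$, take the $(\lambda,1/n)$-balanced mixture of $\{\mathbf 1[h=g]:h\in\mathcal H\}$ under $\mu$ given by Lemma 1. Let $\mathcal H_g$ collect one hypothesis for each component, over all $\lambda$. Each $h\in\mathcal H_g$ is a candidate, with
$$\varphi(x,y)=\mathbf 1[h(x)=y],\qquad v=0,\qquad V=1.$$

*Tested candidates.* For each $g\in\mathcal F$, $r,s\in\Gamma$ and $v\in\{-2,-2+\frac1n,\dots,1\}$, let
$$\pi=r\,\mathbf 1[g=f_0]+s\,\mathbf 1[g\ne f_0].$$
Let $W$ be the set of functions $w:\mathcal X\to[0,1]$ for which some $h\in\mathcal H$ satisfies
$$\langle w,\pi\rangle-\|\pi\|^2-\langle w,\mathbf 1[h\ne g]\rangle\ge v.\tag{2}$$
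For each $(x_i,y_i)$ in $S_4$, independently draw a sign $\sigma_i$ with mean $\mathbf 1[y_i=g(x_i)]-\pi(x_i)$. Run the test with $\Xi=\{w-\pi:w\in W\}$ and $\delta'=e^{-t}$. If it returns $\hat w-\pi$, a hypothesis $h$ witnessing (2) for $\hat w$ becomes a candidate, with this value of $v$ and
$$\varphi(x,y)=\pi(x)\mathbf 1[y=g(x)],\qquad V=\mu(g\ne f_0)+(r-r_0)^2.$$

> **Algorithm 1**
>
> **Input:** $S_1,\dots,S_4$, the marginal $\mu$, the class $\mathcal H$, and $\delta\in(0,1)$.
>
> **Stage 1:** Build $\mathcal F$ from $S_1,S_2,S_3$.
>
> **Stage 2:** Form the candidates with confidence parameter $\delta/2$, and find one that maximizes
> $$P_n\varphi+v-\sqrt{2\tau V}.\tag{3}$$
>
> **Output:** Its hypothesis $\hat h\in\mathcal H$.

Like the method of Urner et al. (2011), the algorithm uses unlabeled information to imitate a teacher within $\mathcal H$. It differs in not simply maximizing agreement. The learner cannot tell which points of agreement are correctly labeled, and balanced mixtures protect against every possibility.

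## 3. Theoretical study

We first analyze the two kinds of candidates, then derive the error bound, and finally show that it cannot be improved.

### 3.1 Balanced mixtures and the correlation test

**Lemma 1.** *Let $\mathcal Q$ be a nonempty set of functions with values in $[0,B]$. For every $\lambda>0$ and $0<\zeta\le B^2$, there is a $(\lambda,\zeta)$-balanced mixture with at most $1+\lambda^2B^2/\zeta^2$ components.*

Applied to agreement sets, this lemma produces the square in our guarantee.

**Lemma 2.** *For every teacher $g$ we have $|\mathcal H_g|\le10n^3$. For every $h\in\mathcal H$, some $h'\in\mathcal H_g$ satisfies*
$$1-R(h')\ge c(h,g)^2-2/n.$$

Selecting among plain candidates by validation costs $n^{-1/2}$. The next lemma allows a faster rate. It makes no assumption on the complexity of $\Xi$.

**Lemma 3.** *Suppose that the pairs $(x_i,\sigma_i)$ are i.i.d., with $x_i\sim\mu$ and $\mathbb E[\sigma_i\mid x_i]=\xi(x_i)$.*

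*(a) If $\xi\in\Xi$, the test rejects with probability at most $\delta'$.*

*(b) Whether or not $\xi\in\Xi$, the probability that the test returns a function $\hat\xi$ with $\langle\xi,\hat\xi\rangle<-\frac1n\log\frac2{\delta'^2}$ is at most $\delta'$.*

The proofs are in Appendix B. The test does not estimate $\xi$, which may be impossible. It only avoids negative correlation with $\xi$, and this is enough to reach the squared accuracy.

### 3.2 Semi-supervised error bounds

Write
$$\Lambda=d_N\log^3n+\log\frac1\delta,\qquad \mathcal E(\tau,\gamma)=\min\left\{\sqrt\tau,\frac{\tau}{\gamma^2}\right\},$$
with $\mathcal E(\tau,0)=\sqrt\tau$. For $0\le\gamma\le1/2$, $\zeta\ge0$ and $\gamma'\ge(\gamma-\zeta)_+$,
$$\mathcal E(\tau,\gamma')\le4\,\mathcal E(\tau,\gamma)+\zeta.\tag{4}$$
This is immediate if $\zeta\le\gamma/2$ or $\mathcal E(\tau,\gamma)=\sqrt\tau$. In the remaining case, $\sqrt\tau\le\tau/\gamma^2+\gamma^2/4\le\mathcal E(\tau,\gamma)+\zeta$.

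The next two lemmas describe the two stages.

**Lemma 4.** *We have $\log|\mathcal F|\le Cd_N\log^3n$. For each fixed $h^*\in\mathcal H$, with probability at least $1-\delta$, some $g\in\mathcal F$ satisfies*
$$P\bigl(h^*(x)=y\ne g(x)\bigr)\le C\,\frac{d\log^2n+\Lambda}{n}.$$

**Lemma 5.** *Fix a finite nonempty $\mathcal F$ independently of $S_4$, and form the candidates with confidence parameter $\delta$. With probability at least $1-\delta$, the maximizer of (3) satisfies, for all $g\in\mathcal F$ and $h\in\mathcal H$,*
$$1-R(\hat h)\ge c(h,g)^2-19\,\mathcal E\bigl(\tau,(c(h,g)-\tfrac12)_+\bigr).$$

Together they give the main result.

**Theorem 6.** *For every class with $1\le d<\infty$, every distribution $\mathcal D$, every $n\ge3$ and every $\delta\in(0,1)$, Algorithm 1 returns $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,*
$$R(\hat h)\le2\eta-\eta^2+C\left(\frac{d\log^2n}{n}+\min\left\{\sqrt{\frac\Lambda n},\ \frac{\Lambda}{n\gamma^2}\right\}\right).\tag{5}$$

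The proofs are in Appendix B. When the graph dimension is finite, a finite unlabeled sample can replace $\mu$.

**Corollary 7.** *There is a proper learner that uses $4n$ labeled and $u$ unlabeled examples, does not know $\mu$, and with probability at least $1-\delta$ satisfies (5) with the additional term*
$$C\sqrt{\frac{d_G+\log(1/\delta)}{n+u}}.$$
*With $K$ classes, $d_G$ may be replaced by $d_N\log K$.*

**Proof.** Regard the unlabeled examples as having hidden labels, and let $\hat{\mathcal D}$ be the empirical distribution of all $4n+u$ pairs. The learner knows its marginal.

Draw $4n$ independent uniform indices in $\{1,\dots,4n+u\}$, and replace every occurrence of the $k$-th distinct index by the $k$-th labeled example. Given $\hat{\mathcal D}$, the pairs are in uniformly random order, so the resulting sequence is an i.i.d. sample from $\hat{\mathcal D}$. Run Algorithm 1 on it with confidence parameter $\delta/2$.

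By Theorem 13, with probability at least $1-\delta/2$ the risks under $\mathcal D$ and $\hat{\mathcal D}$ differ by at most $\zeta=C\sqrt{(d_G+\log(1/\delta))/(n+u)}$, uniformly on $\mathcal H$. The two values of $\eta$ then differ by at most $\zeta$, as do the two values of $\gamma$. Apply Theorem 6 to $\hat{\mathcal D}$, and use (4) and the fact that $2\eta-\eta^2$ is 2-Lipschitz. $\square$

At constant confidence, error $2\eta-\eta^2+\varepsilon$ is therefore attained with
$$n=\tilde O\left(\frac d\varepsilon+\frac{d_N}{\varepsilon(\varepsilon+\gamma^2)}\right),\qquad u=O\left(\frac{d_N\log K}{\varepsilon^2}\right),\tag{6}$$
where $\tilde O$ hides powers of $\log(d/\varepsilon)$. The number of classes affects only the unlabeled sample.

### 3.3 Lower bounds

**Theorem 8.** *For every $d\ge1$ there is a class $\mathcal H^{(d)}$, with DS and Natarajan dimensions equal to $d$, such that the following holds for every randomized proper learner that knows $\mu$ and uses $n$ labels.*

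*(a) For every $n$, every rational $\eta\in[0,1]$ and every $\varepsilon>0$, some distribution with optimal error $\eta$ satisfies*
$$\Pr\bigl(R(\hat h)\ge2\eta-\eta^2-\varepsilon\bigr)\ge1-\varepsilon.$$

*(b) Let $\eta\in[0.46,0.75]$ and $\varepsilon\in(0,2^{-10}]$ be rational. If $n\le2^{-19}d/(\varepsilon(\varepsilon+\gamma^2))$, some distribution with optimal error $\eta$ satisfies*
$$\Pr\bigl(R(\hat h)>2\eta-\eta^2+\varepsilon\bigr)\ge1/7.$$

Part (a), with $d=1$, shows that knowing $\mu$ does not make every learnable class properly learnable in the agnostic sense. It also shows that the leading term of (5) is exact. In particular, the optimal multiplicative factor is 2.

For the number of labels, suppose the guarantee is required with probability $0.9$ whenever $\eta\le\eta_0$. Then (6) applies with $\gamma=(1/2-\eta_0)_+$. Its first term is necessary for every class with $d\ge2$, because realizable distributions are included (Daniely & Shalev-Shwartz, 2014; Hanneke et al., 2024). Its second term is necessary in the worst case by part (b) when $\eta_0\ge0.46$, and is dominated by the first term otherwise.

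The framework of Asilis et al. (2025) allows any bounded metric loss, and the triangle inequality gives the factor 3 there too. At that level of generality, 3 is the correct answer.

**Proposition 9.** *There are a bounded metric loss and an agnostically learnable class with the following property. For every $n$, every $\varepsilon>0$ and every proper learner that knows $\mu$ and uses $n$ labels, some distribution with optimal risk $\eta=1/4$ forces expected risk at least $3\eta-\varepsilon$.*

## 4. Related works and discussion

The closest work is that of Asilis et al. (2025). They study proper learning with a known marginal in the realizable case, and attribute the nearest-hypothesis argument to Lechner. Urner et al. (2011) had earlier used an improper teacher to label data for a proper student. Attias et al. (2022) analyzed this approach for the adversarially robust loss, with an upper bound of $3\eta+\varepsilon$ and a lower bound of $3/2$ on the factor. Their lower bound comes from the robustness requirement and does not cover ordinary classification. Table 2 summarizes the guarantees for the zero-one loss.

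**Table 2: Multiclass guarantees at constant confidence**

| Method | Proper | Uses $\mu$ | Error | Labels |
|---|---|---|---|---|
| Empirical risk minimization | yes | no | $\eta+\varepsilon$ | $O(d_G/\varepsilon^2)$, possibly infinite when $d=1$ |
| Cohen et al. (2025), with Pabbaraju (2026) | no | no | $\eta+\varepsilon$ | $\tilde O(d/\varepsilon+d_N/\varepsilon^2)$ |
| Hypothesis nearest to that predictor | yes | yes | $3\eta+\varepsilon$ | $\tilde O(d/\varepsilon+d_N/\varepsilon^2)$ |
| Theorem 6 | yes | yes | $2\eta-\eta^2+\varepsilon$ | $\tilde O\bigl(d/\varepsilon+d_N/(\varepsilon(\varepsilon+\gamma^2))\bigr)$ |

Our first stage uses known ideas. The multiplicative-weights construction of the lists is due to Cohen et al. (2025), and learning within lists to Brukhim et al. (2022). The voting families use the passage from learning to compression of David et al. (2016). Random families that cover each fixed hypothesis are central to Hopkins et al. (2022).

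In the second stage, Lemma 1 is a Frank–Wolfe argument (Frank & Wolfe, 1956), and (3) is a form of variance penalization (Maurer & Pontil, 2009). The mixture in the test plays the role of the reverse information projection in safe testing (Grünwald et al., 2024). The second-moment identity in the proof of Lemma 3 is a standard tool for testing lower bounds (Ingster & Suslina, 2003). Here it gives an upper bound, by showing that a posterior draw is unlikely to be negatively correlated with the truth.

Our lower bounds use hypotheses that reveal their identity through their labels. This device comes from the Cantor classes of Daniely et al. (2015) and Daniely and Shalev-Shwartz (2014).

The transition at $\eta=1/2$ has a simple explanation. Where two comparably accurate teachers disagree, each is correct at most about half of the time. If their overall accuracy exceeds $1/2$, this region is unusually noisy, and a student gains by giving it less weight. The gain is linear in the mass of the region, which is enough to offset the statistical cost of choosing between the teachers.

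## 5. Conclusion

We have shown that $2\eta-\eta^2$ is the optimal general guarantee for agnostic proper multiclass learning with a known marginal. We have also determined its worst-case label complexity up to logarithmic factors. The results are information-theoretic, and we make no claim of computational efficiency. The exact logarithmic factors and the optimal unlabeled sample size in Corollary 7 remain open.

## Appendix A. Mathematical Tools

**Theorem 10 (Bernstein's inequality).** *Let $|\psi|\le1$ be fixed and let $\tau=t/n$. With probability at least $1-2e^{-t}$,*
$$|(P_n-P)\psi|\le\sqrt{2\tau P\psi^2}+2\tau.$$

**Lemma 11.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $M_i$ given the past. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_iX_i\le2\sum_iM_i+\ell,\qquad\sum_iM_i\le2\sum_iX_i+2\ell.$$

**Proof.** By convexity, the conditional means of $e^{X_i}$ and $e^{-X_i}$ are at most $e^{2M_i}$ and $e^{-M_i/2}$. Apply Markov's inequality to the resulting supermartingales. $\square$

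**Theorem 12 (One-inclusion learners).**

*(a) (Daniely & Shalev-Shwartz, 2014; Pabbaraju, 2026.) There is a deterministic learner $\mathcal A$ that uses at most $Cd$ examples and has expected error at most $1/4$ under every distribution realizable by $\mathcal H$.*

*(b) (Brukhim et al., 2022.) Let $L$ assign at most $n$ labels to each point, where $n\ge2$. There is a deterministic learner $\mathcal A_L$ that uses at most $Cd_N\log n$ examples and has expected error at most $1/4$ under every distribution realizable by $\mathcal H$ for which $y\in L(x)$ almost surely.*

We extend both learners arbitrarily to all other samples. Using the earlier bound of Brukhim et al. (2022) in part (a) would only replace $d$ by $\tilde O(d^{3/2})$ in our upper bounds.

**Theorem 13 (Uniform convergence; see Daniely et al., 2015).** *With probability at least $1-\delta$, the empirical risks on $m$ i.i.d. examples are within $C\sqrt{(d_G+\log(1/\delta))/m}$ of the true risks, uniformly on $\mathcal H$. With $K$ classes, $d_G\le Cd_N\log K$.*

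**Lemma 14 (Compression).** *Let $Z\subseteq\mathcal X\times\mathcal Y$. Suppose that a deterministic learner $\mathcal A$ uses $m\geq1$ examples and has expected error at most $1/4$ under every finitely supported distribution on $Z$. For $S\sim\mathcal D^n$, the family $\mathrm{Vote}(\mathcal A,S)$ has at most $n^{mJ}$ members. With probability at least $1-e^{-\ell}$, it contains an $f$ with*
$$P\bigl((x,y)\in Z,\ f(x)\ne y\bigr)\le\alpha:=\frac{2(mJ\log n+\ell)}n.$$

**Proof.** A member is specified by $mJ$ indices, which gives the size bound. We may assume $mJ\le n/2$, since otherwise $\alpha>1$.

We first show that some member is correct on all of $S\cap Z$. This is trivial if that set is empty. Otherwise, the minimax theorem gives a distribution on $m$-tuples $T$ from $S\cap Z$ under which $\mathcal A(T)$ errs on each point of $S\cap Z$ with probability at most $1/4$. By Hoeffding's inequality, a vote of $J$ independent draws errs on a given point with probability at most $e^{-J/8}\le1/(2n)$. A union bound gives the required member.

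Now fix $mJ$ indices and condition on the corresponding examples. If their vote violates the displayed bound, it is correct on all remaining points of $S\cap Z$ with probability at most $e^{-\alpha n/2}=n^{-mJ}e^{-\ell}$. A union bound over the indices completes the proof. $\square$

## Appendix B. Full proofs

### Proof of Lemma 1

Let $\Phi(\bar q)=\frac12\int(\lambda-\bar q)_+^2\,d\nu$, which lies in $[0,\lambda^2/2]$. Start from any member of $\mathcal Q$, and suppose that some $q$ violates (1) for the current mixture. Since $\bar q(\lambda-\bar q)_+\le\lambda^2/4$ pointwise,
$$\int(q-\bar q)(\lambda-\bar q)_+\,d\nu>\zeta.$$
Replace $\bar q$ by $(1-s)\bar q+sq$, where $s=\zeta/B^2\le1$. The derivative of $z\mapsto\frac12(\lambda-z)_+^2$ is 1-Lipschitz, so $\Phi$ decreases by at least
$$s\zeta-\frac{s^2B^2}2=\frac{\zeta^2}{2B^2}.$$
The process therefore stops after at most $\lambda^2B^2/\zeta^2$ updates, each of which adds at most one component. $\square$

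### Proof of Lemma 2

There are $2n$ values of $\lambda$, each contributing at most $1+4n^2$ hypotheses. Hence $|\mathcal H_g|\le10n^3$.

Let $c=c(h,g)$ and $w=w_g\mathbf 1[h=g]$. Then $\langle w,1\rangle=c$, $w\le w_g$ and $w\le\mathbf 1[h=g]$. Choose $\lambda$ with $|\lambda-2c|\le1/n$, and write its mixture as $\bar q=\sum_k\beta_k\mathbf 1[h_k=g]$. By (1),
$$\begin{aligned}
\sum_k\beta_k(1-R(h_k))&\ge\langle w_g,\bar q\rangle\ge\langle w,\bar q\rangle\ge\lambda c-\langle w,(\lambda-\bar q)_+\rangle\\
&\ge\lambda c-\frac{\lambda^2}4-\frac1n=c^2-\Bigl(c-\frac\lambda2\Bigr)^2-\frac1n\ge c^2-\frac2n.
\end{aligned}$$
Some $h_k$ is at least as accurate as this average. $\square$

### Proof of Lemma 3

We may assume that $\Xi$ is nonempty. The law of the observed pairs has density $\mathcal L_\xi$ with respect to $\nu$. All these densities are bounded by $2^n$, so Lemma 1 provides the mixture.

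(a) If $\xi\in\Xi$, then (1) gives
$$\frac{\delta'}2\Pr\Bigl(\bar{\mathcal L}<\frac{\delta'}2\Bigr)\le\int\mathcal L_\xi(\delta'-\bar{\mathcal L})_+\,d\nu\le\frac{\delta'^2}2.$$

(b) Under $\nu$ the signs are independent and fair, so
$$\int\mathcal L_\xi\mathcal L_{\xi_k}\,d\nu=(1+\langle\xi,\xi_k\rangle)^n\le e^{n\langle\xi,\xi_k\rangle}.$$
The probability of returning component $k$ is therefore
$$\int_{\bar{\mathcal L}\ge\delta'/2}\mathcal L_\xi\,\frac{\beta_k\mathcal L_{\xi_k}}{\bar{\mathcal L}}\,d\nu\le\frac{2\beta_k}{\delta'}e^{n\langle\xi,\xi_k\rangle}.$$
This is at most $\beta_k\delta'$ whenever $\langle\xi,\xi_k\rangle<-\frac1n\log(2/\delta'^2)$. Sum over these components. $\square$

### Proof of Lemma 4

Let $\ell=\log(5/\delta)$. Apply Lemma 14 and Theorem 12(a) with $Z=\{(x,y):h^*(x)=y\}$. We get $\log|\mathcal F_1|\le Cd\log^2n$ and, except with probability $\delta/5$, some $f_1\in\mathcal F_1$ satisfies
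$$P(h^*(x)=y\ne f_1(x))\le C(d\log^2n+\ell)/n.\tag{7}$$

Condition on $S_1$, and define $m_i(f)=P(f(x)=y\notin L_{i-1}(x))$. The events measured by $m_i(f^{(i)})$ for different $i$ are disjoint, so $\sum_im_i(f^{(i)})\le1$.

Write $\bar r_i=\sum_fp_i(f)r_i(f)$ and $\bar m_i=\sum_fp_i(f)m_i(f)$. Given the rounds before $i$, both $m_i(f^{(i)})$ and $\bar r_i$ have mean $\bar m_i$. Two applications of Lemma 11 give
$$\sum_i\bar m_i\le2+2\ell,\qquad\sum_i\bar r_i\le4+5\ell.$$
Round $i$ multiplies the total weight by $1+\bar r_i$. Hence
$$2^{\sum_ir_i(f_1)}\le|\mathcal F_1|\,e^{4+5\ell}.$$
The sequence $m_i(f_1)$ is nonincreasing and gives the conditional means of $r_i(f_1)$. A third application of Lemma 11 yields
$$n\,P(f_1(x)=y\notin L_n(x))\le\sum_im_i(f_1)\le C(d\log^2n+\ell).\tag{8}$$

Finally, condition on $L_n$ and apply Lemma 14 and Theorem 12(b) with $Z=\{(x,y):h^*(x)=y\in L_n(x)\}$. We get $\log|\mathcal F|\le Cd_N\log^3n$ and, except with probability $\delta/5$, some $g\in\mathcal F$ satisfies
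$$P\bigl(h^*(x)=y\in L_n(x),\ g(x)\ne y\bigr)\le C(d_N\log^3n+\ell)/n.\tag{9}$$
The event $h^*(x)=y\ne g(x)$ is contained in the union of the events in (7), (8) and (9). The five failure probabilities sum to $\delta$. $\square$

### Proof of Lemma 5

Note that $\tau\ge1/n$. We may assume $\tau\le1$, since otherwise the claim is trivial.

**Step 1: the good event.** Imagine running the tests for every possible value of $f_0\in\mathcal F$. There are $|\mathcal F|^2(n+1)^2(3n+1)$ tests, each specified independently of $S_4$. In each one, the signs have conditional mean $w_g-\pi$ given $x$. We require that neither failure described in Lemma 3 occurs in any test. The threshold in part (b) satisfies $\frac1n\log(2e^{2t})\le3\tau$.

Let $\varphi_0=r_0\mathbf 1[y=f_0(x)]$. We also require the inequality of Theorem 10 for the following functions:

- $\mathbf 1[f(x)=y]$ and $\mathbf 1[g(x)=y]-\mathbf 1[f(x)=y]$, for all $f,g\in\mathcal F$;
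- $\varphi-\varphi_0$, for all $(f_0,r_0)\in\mathcal F\times\Gamma$ and all possible $\varphi$ of either kind.

This collection of functions does not depend on $S_4$. The total number of tests and functions is at most
$$|\mathcal F|^2\bigl[(n+1)^2(3n+1)+2+(n+1)^3+10n^3(n+1)\bigr]\le24|\mathcal F|^2n^4.$$
Each fails with probability at most $2e^{-t}$, so all requirements hold with probability at least $1-\delta$. We work on this event.

**Step 2: every candidate is certified.** We claim that each candidate $(h',\varphi,v,V)$ satisfies
$$1-R(h')\ge P\varphi+v-3\tau.\tag{10}$$
This is clear for plain candidates. For a tested candidate, $0\le w_g,\hat w\le1$ gives
$$\begin{aligned}
1-R(h')&\ge\langle w_g,\mathbf 1[h'=g]\rangle\ge\langle w_g,\hat w\rangle-\langle\hat w,\mathbf 1[h'\ne g]\rangle\\
&=\langle w_g-\pi,\hat w-\pi\rangle+\langle w_g,\pi\rangle+\Bigl(\langle\hat w,\pi\rangle-\|\pi\|^2-\langle\hat w,\mathbf 1[h'\ne g]\rangle\Bigr).
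\end{aligned}$$
The first term is at least $-3\tau$, the second equals $P\varphi$, and the third is at least $v$ by (2).

**Step 3: comparison of candidates.** Every candidate has $P(\varphi-\varphi_0)^2\le V$. Indeed, $|\varphi-\varphi_0|\le1$ everywhere, and for a tested candidate $|\varphi-\varphi_0|\le|r-r_0|$ wherever $g=f_0$. With $Z_0=(P_n-P)\varphi_0$, we obtain
$$|P_n\varphi-P\varphi-Z_0|\le\sqrt{2\tau V}+2\tau.$$
By (10), $1-R(\hat h)$ is at least the largest score (3) minus $Z_0+5\tau$. The offset $Z_0$ is common to all candidates. Hence every candidate gives the bound
$$1-R(\hat h)\ge P\varphi+v-2\sqrt{2\tau V}-7\tau.\tag{11}$$

Fix $g\in\mathcal F$ and $h\in\mathcal H$, and let $c=c(h,g)$. The plain candidate from Lemma 2 gives
$$1-R(\hat h)\ge c^2-2\sqrt{2\tau}-9\tau\ge c^2-12\sqrt\tau.\tag{12}$$

**Step 4: a better candidate when $c>1/2$.** Put
$$\theta=c-\tfrac12,\qquad b=1-R(g)\ge c,\qquad E=\{x:g(x)\ne f_0(x)\},\qquad\rho=\mu(E).$$
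The function $\pi^*=b-\theta\mathbf 1_E$ takes values in $[0,1]$. Choose $r,s\in\Gamma$ so that $\pi$ is uniformly within $1/n$ of $\pi^*$.

Since $\langle w_g,\mathbf 1[h\ne g]\rangle=b-c$, the left side of (2) at $(w_g,h)$ equals
$$\langle w_g,\pi\rangle-\|\pi\|^2-(b-c)\in[-2,1].$$
Let $v$ be this number rounded down to the grid. Then $w_g\in W$, so the test does not reject and produces a candidate.

Define $U(\pi)=2\langle w_g,\pi\rangle-\|\pi\|^2$. On $[0,1]$-valued functions, $U$ is 2-Lipschitz in the supremum norm. Our candidate therefore satisfies
$$P\varphi+v\ge U(\pi^*)-(b-c)-3\tau.\tag{13}$$

Let $m=P(x\in E,\,y=g(x))$ and $m'=P(x\in E,\,y=f_0(x))$. These events are disjoint, so $m+m'\le\rho$. Since $f_0$ maximizes empirical accuracy, Theorem 10 gives $m-m'\le\sqrt{2\tau\rho}+2\tau$. Thus $2m\le\rho+\sqrt{2\tau\rho}+2\tau$. Using $2b-1\ge2\theta$ and $\theta\le1/2$, we find
$$U(\pi^*)=b^2+\theta(2b\rho-2m)-\theta^2\rho\ge b^2+\theta^2\rho-\sqrt{\tau\rho}-\tau.\tag{14}$$
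Moreover,
$$b^2-(b-c)=c^2+(b-c)(b+c-1)\ge c^2.\tag{15}$$

It remains to bound the penalty. The accuracies of $g$ and $f_0$ differ by at most $\rho$, so
$$|r-r_0|\le\frac1n+\rho+\sqrt{2\tau}+2\tau\le\rho+5\sqrt\tau.$$
Consequently $\sqrt V\le2\sqrt\rho+5\sqrt\tau$, and
$$2\sqrt{2\tau V}\le6\sqrt{\tau\rho}+15\tau.\tag{16}$$
Substituting (13)–(16) into (11) and minimizing over $\sqrt\rho$ gives
$$1-R(\hat h)\ge c^2+\theta^2\rho-7\sqrt{\tau\rho}-26\tau\ge c^2-\frac{49\tau}{4\theta^2}-26\tau\ge c^2-\frac{19\tau}{\theta^2}.$$
Together with (12), this proves the lemma. $\square$

### Proof of Theorem 6

We may assume $\Lambda\le n$. Fix $h^*\in\mathcal H$ with $R(h^*)\le\eta+1/n$, and apply Lemmas 4 and 5 with confidence parameter $\delta/2$ each. For some $g\in\mathcal F$,
$$c:=c(h^*,g)\ge1-\eta-\alpha,\qquad\alpha=C(d\log^2n+\Lambda)/n.$$
It follows that $c^2\ge(1-\eta)^2-2\alpha$ and $(c-\frac12)_+\ge(\gamma-\alpha)_+$. By Lemma 5 and (4),
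$$R(\hat h)\le2\eta-\eta^2+21\alpha+76\,\mathcal E(\tau,\gamma).$$
The bound on $|\mathcal F|$ gives $\tau\le C\Lambda/n$. Finally, $\Lambda/n\le\mathcal E(\Lambda/n,\gamma)$, and (5) follows. $\square$

### Proof of Theorem 8

**The class.** For each integer triple $\kappa=(M,k_0,k_1)$ with $M\geq1$ and $0\le k_0,k_1\le M$, take a separate copy of $\{0,\dots,d\}\times\{1,\dots,M\}$. The first coordinate divides this copy into $d+1$ blocks. The domain is the union of all the copies.

Let $\omega\in\{+,-\}^d$, and set $\omega_0=+$. Let $A$ be a subset of copy $\kappa$ with $k_0$ points in block 0 and $k_1$ points in every other block. The hypothesis $h_{\kappa,\omega,A}$ predicts $\omega_j$ on the part of $A$ in block $j$. Everywhere else it predicts its own name $(\kappa,\omega,A)$. The labels are $+$, $-$, the names, and one further label $0$.

Consider a set of patterns that DS-shatters $k\ge2$ points. A pattern with a name in one coordinate determines its hypothesis, so it has no neighbor in any other direction. All patterns therefore consist of signs, and the points lie in a single copy. No point lies in block 0, whose sign is fixed. No two points lie in the same block, since their signs would always agree. Thus the DS dimension is at most $d$. The copy $(1,1,1)$ shows that the Natarajan dimension is at least $d$.

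**The distributions.** Fix rational numbers $0\le\rho\le1/2$, $0\le p\le1$ and $0\le\Delta\le q\le1/2$. Let $M$ tend to infinity through common multiples of their denominators, with $n$ and $d$ fixed, and use the copy $\kappa=(M,pM,qM)$. The marginal gives mass $1-\rho$ to block 0 and mass $\rho/d$ to each other block, uniformly within blocks.

Draw $\omega$ uniformly. Then label the blocks independently and uniformly at random, subject to the following counts:

- block 0 has $pM$ labels $+$;
- block $j\ge1$ has $qM$ labels $\omega_j$ and $(q-\Delta)M$ labels $-\omega_j$;
- all remaining labels are $0$.

A hypothesis can be correct only on its set $A$, and one hypothesis of copy $\kappa$ is correct on all of its set. The optimal accuracy is thus exactly
$$a=(1-\rho)p+\rho q.$$
Hypotheses of other copies have accuracy zero, so we may assume that the learner returns some $h_{\kappa,\hat\omega,\hat A}$. Let $T$ be the fraction of $j\in\{1,\dots,d\}$ with $\hat\omega_j\ne\omega_j$.

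Condition on $\omega$, the sample and the learner's randomness. The unseen labels remain uniformly permuted within each block. Suppose that a block contains $k$ points of $\hat A$ and $k'$ labels $\hat\omega_j$. Apart from at most $n$ observed points, the number of correct predictions in the block is hypergeometric, with mean $kk'/M+O(n)$ and variance at most $M$. By Chebyshev's inequality,
$$\begin{aligned}
1-R(\hat h)&=(1-\rho)p^2+\rho q^2-\rho q\Delta T+o_P(1)\\
&=a^2+\frac{\rho}{1-\rho}(a-q)^2-\rho q\Delta T+o_P(1),
\end{aligned}\tag{17}$$
where $o_P(1)$ tends to zero in probability as $M\to\infty$.

**Part (a).** Take $\rho=q=\Delta=0$ and $p=1-\eta$. By (17), the accuracy converges in probability to $(1-\eta)^2$. For large $M$, the claimed probability bound holds on average over labelings, and hence for some labeling.

**Part (b).** Take $a=1-\eta$ and
$$q=\min\{a,\tfrac12\},\qquad\Delta=\max\{64\gamma^2,128\varepsilon\},\qquad\rho=\frac{64\varepsilon}\Delta,\qquad p=a+\frac{\rho\gamma}{1-\rho}.$$
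Then $a-q=\gamma$ and $(1-\rho)p+\rho q=a$. Since $\gamma\le0.04$, we also have $q\ge1/4$, $\Delta\le1/8$, $\rho\le1/2$ and $p\le1$.

Let $\bar{\mathcal D}_\omega$ have the same marginal, with labels drawn afresh according to the frequencies in each block. Given $\omega$, the law of the sample is within $O(n^2/M)$ of $\bar{\mathcal D}_\omega^n$ in total variation. Indeed, a repeated point has probability $O(n^2/M)$, and on distinct points the two laws differ only by sampling labels without or with replacement.

If $\omega$ and $\omega'$ differ in one coordinate, the assumption on $n$ and the bound $\Delta\le128(\varepsilon+\gamma^2)$ give
$$\mathrm{KL}(\bar{\mathcal D}_\omega^n\,\|\,\bar{\mathcal D}_{\omega'}^n)=\frac{n\rho}d\,\Delta\log\frac q{q-\Delta}\le\frac{8n\rho\Delta^2}d=\frac{512\,n\varepsilon\Delta}d\le\frac18.$$
By Pinsker's inequality, these two laws are within $1/4$ in total variation. Each sign is therefore guessed incorrectly with probability at least $3/8-o(1)$. Hence $\mathbb ET\ge3/8-o(1)$, which implies $\Pr(T\ge1/4)\ge1/6-o(1)$.

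When $T\ge1/4$,
$$\rho q\Delta T-\frac{\rho\gamma^2}{1-\rho}\ge\rho\Bigl(\frac\Delta{16}-2\gamma^2\Bigr)\ge\frac{\rho\Delta}{32}=2\varepsilon.$$
By (17), for large $M$ the accuracy is below $a^2-\varepsilon$ with probability at least $1/7$. This holds on average over labelings, and hence for some labeling. $\square$

### Proof of Proposition 9

Let $\mathcal X=\mathbb N$, and let $v$ range over the eventually constant maps $\mathbb N\to\mathbb N$. The labels form a tree with a root $\circ$, children $i\in\mathbb N$, and a leaf $(i,v)$ below $i$ for every $v$. The loss is the tree distance divided by 4. The hypotheses are $h_v(x)=(v(x),v)$.

On any label not of the form $(\cdot,v)$, predicting $\circ$ is at least as good as predicting $h_v(x)$. Fix a nearly optimal $h_v$. If labels $(\cdot,v)$ have probability at most $\varepsilon$, the risk of the constant $\circ$ exceeds that of $h_v$ by at most $\varepsilon$. Otherwise $v$ appears among $\lceil\varepsilon^{-1}\log(1/\delta)\rceil$ labels with probability at least $1-\delta$. Validating the constant and the hypotheses so named on a fresh sample therefore learns the class agnostically.

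For the lower bound, let $\mu$ be uniform on $\{1,\dots,M\}$. Draw $v(1),\dots,v(M)$ independently and uniformly from $\{1,\dots,M\}$, and label $x$ by the node $v(x)$. The optimal risk is $1/4$. At an unseen point, a proper learner chooses the wrong branch with probability at least $1-1/M$, and then incurs loss $3/4$. Its expected risk, averaged over $v$, is at least $\frac34(1-n/M)(1-1/M)$. Take $M$ large. $\square$
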